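# Spare Actions for Off-Policy Calibration of Best-of-M Policies Without a Trusted Sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

A best-of-$M$ policy draws $M$ candidates from a behavior policy at each of $H$ steps and executes the highest-scoring one. Candidate completion calibrates such a policy by comparing each logged action with $M-1$ fresh draws from the true behavior sampler. If that sampler cannot be rerun at logged states, a learned clone must stand in, and the guarantee rests on an assumed bound on its error.

We remove this assumption by logging $R$ *spare actions* per step, drawn from the behavior policy and never executed. One spare gives finite-sample coverage for every $M$, $H$, environment and clone, even when behavior depends on unlogged context. If states and actions are Euclidean and behavior depends only on the logged state, the excess coverage can also be made to vanish. With no spares, no valid method has this property.

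We then determine the price of unconditional validity for clones within density ratio $e^{\pm\eta}$ of the truth, where $\eta\le1$. For fixed $H$ and fixed $1\le R\le M-2$, the minimax excess coverage from $n$ episodes has order
$$\min\Big\{1,\ \min_{k\le R,\ k\text{ odd}}\Big(\eta^{k+1}+\sqrt{M^{H+k}/n}\Big)\Big\}.$$
With unlimited episodes, a small excess $\varepsilon$ takes $\Theta(\min\{M,\,1+\log(H/\varepsilon)/\log(e/\eta)\})$ spares per step.

## 1 Introduction

Selecting among sampled actions changes a controller's outcomes, so a prediction bound fitted to ordinary logs must be recalibrated before deployment. Candidate completion (Anonymous, 2027) does this without action densities. It returns to each logged state, draws the missing competitors, and keeps the episodes whose logged actions win.

Returning to a logged state is the demanding step. A recurrent controller acts on memory that may not have been stored. A language agent may read private context, and a human operator cannot be rewound. Each can propose actions at deployment, but none can be queried about a past decision.

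The natural substitute is a learned clone. Anonymous (2027, Appendix C.4) bounds the resulting loss of coverage by $\frac M2[(1+M\tau)^H-1]$, where $\tau$ bounds the clone's total-variation error at every state. That paper notes that its accompanying diagnostic does not identify the sampling distribution. We ask whether coverage can be guaranteed with no assumption on the clone, while still giving tight bounds when the clone happens to be good.

**The key idea.** Record one extra proposal at the time of each decision, before $M$ or the score has been chosen. The best-of-$M$ weight of an episode is a convex function of one number: the probability that its logged actions beat one competitor at every step. The spares supply a coin with exactly this probability, and the clone forecasts it. The tangent line at the forecast can be estimated without bias from the coin, and it never exceeds the true weight. A wrong clone can therefore only lose probability mass. The true weights have mean one, so the lost mass is visible in the log.

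**A simple example.** Take one step and $M=3$. An action that beats a fresh competitor with probability $U$ has weight $3U^2$. Let $c$ be any forecast of $U$, and let $I$ indicate that the action beats its spare. Then
$$W=3(2cI-c^2)\quad\text{has conditional mean}\quad 3U^2-3(U-c)^2 .$$
In expectation, weighting by $W$ never overstates coverage. Moreover, $1-\mathbb EW$ is three times the mean squared error of the forecast.

**Contributions.**

- **Validity.** We construct prediction bounds that hold for every clone and under arbitrary unlogged context (Section 4).
- **None versus one.** One spare makes validity compatible with consistency on all fully observed Euclidean problems. Zero spares do not (Theorem 4).
- **Optimality.** For clones with bounded density ratio, we find the minimax excess coverage at fixed $H$ and $R$ (Theorem 5). We also find the large-sample number of spares needed at every horizon (Theorem 6). At a fixed clone error, $O(\log H)$ spares give any fixed accuracy, however large $M$ is.

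## 2 Related Work

**Evaluating selection policies from samples.** Anonymous (2027) introduces candidate completion for trajectories. Schweisthal et al. (2026) give an efficient doubly robust estimator for one-step selection. Both obtain unbiased weights from at least $M-1$ true competitors per state. We study smaller budgets, at which the target distribution need not be identified.

**Calibrating with estimated weights.** Weighted conformal prediction (Tibshirani et al., 2019) underlies several off-policy methods (Taufiq et al., 2022; Zhang et al., 2023; Foffano et al., 2023). With estimated weights, its coverage bound involves the unknown estimation error (Lei & Candès, 2021). Sensitivity analysis assumes a bound on that error (Jin et al., 2023). Here the error affects only tightness.

**Checking a model with repeated draws.** The closest idea is due to Lee & Weidner (2021). They bound one-step treatment effects by pooling a few units with equal covariates, using polynomial bounds that are tight at a reference propensity score. Floodgate (Zhang & Janson, 2020) likewise gives a lower bound that is valid for any working model. Johnson et al. (2024) and Ahdritz et al. (2025) use repeated labels to measure a predictor's error. Unbiased estimation of Taylor terms is central to Robins et al. (2008). We add constructions for multi-step selection on arbitrary action spaces, together with matching lower bounds.

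**Limits of distribution-free inference.** Our lower bounds use moment matching (Lepski et al., 1999; Wu & Yang, 2016). The matching is asymmetric: only one of the two priors must describe an accurate clone. We also use the device of hiding a random variable inside a continuous covariate (Barber, 2020; Shah & Peters, 2020).

## 3 Problem Setup

**Available data.** An episode has steps $t=1,\dots,H$. Early termination is covered by padding with steps whose actions have no effect. The *context* $Z_t$ contains everything that has happened before action $t$, apart from the spares defined below. The log records a state $S_t$, which is a function of $Z_t$. The behavior policy draws $A_t\sim\mu(\cdot\mid Z_t)$, and the environment then draws the next context. At the end we observe a real error $E$, equal to a fixed prediction minus the outcome.

At each step the log also stores $R$ spares $A_t^{(1)},\dots,A_t^{(R)}$. They are independent draws from $\mu(\cdot\mid Z_t)$ and have no effect on the episode. We observe $n\ge2$ independent episodes and have no other access to $\mu$.

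We are also given a *clone* $\widetilde\mu(\cdot\mid S_t)$, fixed independently of these episodes. An *instance* consists of an environment, behavior policy, score and clone. It is *fully observed* if $\mu(\cdot\mid Z_t)$ depends only on $S_t$.

**The policy to calibrate.** At every step the target $\pi$ draws $M\ge2$ candidates from $\mu(\cdot\mid Z_t)$ and executes the one with the largest score $g(S_t,\cdot)$. We attach an independent uniform mark to every action to break ties, and write $\prec$ for the resulting order. Put $m=M-1$ and define
$$U_t=\mu(\{a:a\prec A_t\}\mid Z_t),\qquad V=\prod_{t=1}^HU_t .$$
The same formulas with the clone define $\widetilde U_t$ and $\widetilde V$, which we treat as computable.

Given $Z_t$, the rank $U_t$ is uniform. The best of $M$ candidates has density $\ell_t=MU_t^m$ relative to behavior. Writing $\mathbb E$ for expectation under the logging process, every Borel set $\mathcal B$ satisfies
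$$P_\pi(E\in\mathcal B)=\mathbb E[\Lambda\mathbf 1\{E\in\mathcal B\}],\qquad \Lambda=\prod_t\ell_t=M^HV^m. \tag{1}$$

**The guarantee to provide.** Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2]$, and let $F(x)=P_\pi(E\le x)$. A *rule* uses the log, score and clone to choose a correction $q\in[-\infty,\infty]$. Subtracting $q$ from the prediction gives a lower bound with coverage $F(q)$. The rule is *valid* if
$$\Pr\big(F(q)\ge1-\alpha\big)\ge1-\delta\quad\text{for every instance.}$$
Its *excess coverage* is $\operatorname{ex}(q)=\big(P_\pi(E<q)-(1-\alpha)\big)_+$. This is zero at the true $(1-\alpha)$-quantile and equals $\alpha$ for the uninformative choice $q=\infty$.

**The accuracy of a clone.** An instance is *$\eta$-accurate* if, at every context,
$$e^{-\eta}\mu(\cdot\mid Z_t)\le\widetilde\mu(\cdot\mid S_t)\le e^{\eta}\mu(\cdot\mid Z_t).$$
The minimax excess is
$$\varepsilon_n^*(M,H,R,\eta)=\inf_{\text{valid rules}}\ \sup_{\eta\text{-accurate instances}}\mathbb E\operatorname{ex}(q). \tag{2}$$
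A rule is thus scored on accurate clones but must remain valid on all of them.

## 4 Certified Completion

Call a pair $(W,K)$ of bounded statistics of one logged episode a *certificate* if, for every instance and Borel set $\mathcal B$,
$$\mathbb E\big[W\mathbf 1\{E\in\mathcal B\}-K\big]\le P_\pi(E\in\mathcal B). \tag{3}$$
Its *gap* $\Delta$ at an instance is the supremum over $\mathcal B$ of the right side minus the left. We build two certificates and show how to turn either into a valid rule. Appendix A contains all proofs.

### 4.1 Correct a rank forecast with the spares

For a center $c\in[0,1]$, a value $x\in[0,1]$, bits $I_1,I_2,\dots$ and $j\le m$, define
$$d_j(c,x)=\binom mjc^{m-j}(x-c)^j,\qquad \widehat d_j(c;I)=\binom mjc^{m-j}\prod_{l=1}^j(I_l-c).$$
The $d_j$ are the Taylor terms of $x^m$ at $c$. If the bits are independent with mean $x$, then $\widehat d_j$ has mean $d_j$.

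Let $I_{t,l}=\mathbf 1\{A_t^{(l)}\prec A_t\}$ and $I_l=\prod_tI_{t,l}$. Thus $I_l$ records whether the episode passes a best-of-two completion against its $l$th spares. For odd $k\le\min(R,m)$, set
$$W_k=M^H\sum_{j=0}^k\widehat d_j(\widetilde V;I). \tag{4}$$

**Theorem 1 (Certified weights).** *The pair $(W_k,0)$ is a certificate with $|W_k|\le M^{H+k}$. Its gap is exactly $1-\mathbb EW_k$, so*
$$\mathbb E[W_k\mathbf 1\{E\in\mathcal B\}]\le P_\pi(E\in\mathcal B)\le\mathbb E[W_k\mathbf 1\{E\in\mathcal B\}]+1-\mathbb EW_k .$$
*If $k<m$, the gap is zero if and only if $\widetilde V=V$ almost surely. These statements hold for any forecast $\widetilde V\in[0,1]$ computed without the episode's own spares.*

**Proof idea.** A Taylor polynomial of odd degree lies below $x^m$ throughout $[0,1]$. The bias therefore has one sign, and its integral is the shortfall of the mean weight from one.

### 4.2 Calibrate with signed weights

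The weights can be negative, so we use a confidence bound in place of a conformal rank. Thresholds are scanned from above, as in Bates et al. (2021).

**Algorithm 1** (from a certificate to a prediction bound). The input is a certificate with $L:=|W|+|K|\le B$ for a known $B$.

1. For each episode $i$, compute $W_i$, $K_i$ and $L_i$.
2. Form $\widehat F(x)=\frac1n\sum_i\big(W_i\mathbf 1\{E_i\le x\}-K_i\big)$.
3. Compute the margin
$$\widehat b=\sqrt{\frac{2\log(2/\delta)\sum_iL_i^2}{n(n-1)}}+\frac{14B\log(2/\delta)}{3(n-1)} .$$
4. Return $q=\inf\{x:\widehat F(y)>1-\alpha+\widehat b\text{ for all }y\ge x\}$, with $\inf\varnothing=\infty$.

**Theorem 2 (Calibrated prediction).** *Algorithm 1 is valid. For a constant $C_\delta$ depending only on $\delta$, every instance satisfies*
$$\mathbb E\operatorname{ex}(q)\le\Delta+C_\delta\Big(\sqrt{\mathbb EL^2/n}+B/n\Big).$$

### 4.3 Correct each step separately

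Equation (4) corrects the clone after its errors have accumulated over the episode. At long horizons we instead correct each step. Multiplying odd Taylor polynomials would be invalid, because two negative lower bounds can have a large positive product. Even Taylor polynomials are nonnegative, and their last term bounds their overshoot. We multiply these and subtract the overshoot.

Fix an even $k$ with $2\le k\le\min(R,m)$. Let each center $c_t\in[0,1]$ be any function of the logged states and executed actions through step $t$. Define
$$w_t=M\sum_{j=0}^k\widehat d_j(c_t;I_{t,\cdot}),\qquad W=\prod_{t=1}^Hw_t,\qquad K=\sum_{t=1}^H\Big(\prod_{t'<t}w_{t'}\Big)M\,\widehat d_k(c_t;I_{t,\cdot}). \tag{5}$$

**Theorem 3 (Stepwise certificate).** *For any such centers, $(W,K)$ is a certificate with $L\le(H+1)M^{(k+1)H}$.*

*(a) With $c_t=\widetilde U_t^{\,\exp(2\eta)}$, its gap on every $\eta$-accurate instance is at most $H(1-e^{-4\eta})^k$. This holds for every $\eta\ge0$.*

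*(b) With $c_t=(\widetilde U_t-\tau)_+$, its gap is at most $H\binom Mk(2\tau)^k$ whenever the clone is within total variation $\tau$ of behavior at every context.*

Here $\eta$ and $\tau$ are tuning parameters, and a wrong value does not affect validity. Part (b) uses the error measure of Anonymous (2027). With two spares, that paper's possible coverage loss of $\frac M2[(1+M\tau)^H-1]$ is replaced by a large-sample excess of at most $2HM^2\tau^2$.

## 5 How Many Spares Are Needed

Every lower bound in this section remains true if validity is required, and excess is measured, only on fully observed instances.

### 5.1 One spare suffices for consistency, and zero do not

**Theorem 4 (None versus one).** *Fix any $M\ge2$ and $H\ge1$.*

*(a) Suppose $R=1$ and states and actions are Euclidean. There is a valid rule, using no clone, for which $\mathbb E\operatorname{ex}(q)\to0$ as $n\to\infty$ on every fully observed instance.*

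*(b) Suppose $R=0$. There is a fully observed Euclidean instance with $\widetilde\mu=\mu$ on which every valid rule, for every $n$, satisfies*
$$\Pr\big(P_\pi(E<q)\ge(1-\alpha)^{1/M}\big)\ge1-\delta .$$

Part (a) assumes no smoothness of the behavior policy or the environment. Part (b) shows that a perfect clone cannot replace the spare. For $M=16$, a request for 90% coverage forces more than 99.3% on that instance, with probability at least $1-\delta$.

### 5.2 The optimal rate at a fixed budget

**Theorem 5 (Minimax excess).** *Fix $H\ge1$ and $R\ge1$. For all $M\ge R+2$, $n\ge2$ and $\eta\in[0,1]$,*
$$\varepsilon_n^*(M,H,R,\eta)\asymp\min\Big\{1,\ \min_{k\le R,\ k\text{ odd}}\Big(\eta^{k+1}+\sqrt{\frac{M^{H+k}}{n}}\Big)\Big\}, \tag{6}$$
*with constants depending only on $H,R,\alpha,\delta$. The rate is attained without knowing $\eta$: run Algorithm 1 on each $W_k$ with $\delta/R$ in place of $\delta$, and return the smallest correction.*

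**How to read the rate.** Spares help in pairs. The large-sample floor has order $\eta^{2\lceil R/2\rceil}$, so a second spare does not improve on the rate of the first, while a third does.

Distrust also has a cost in episodes. Completion with the true sampler retains $nM^{-H}$ trajectories on average. With a fixed number of spares, the effective count is $nM^{-H-1}$ even for a perfect clone. Each further factor $\eta^2$ in the floor costs a factor $M^2$ in that count.

### 5.3 Long horizons need logarithmically many spares

The minimax excess is nonincreasing in $n$. Let $R^*(M,H,\eta,\varepsilon)$ be the smallest $R$ for which $\lim_n\varepsilon_n^*\le\varepsilon$.

**Theorem 6 (Number of spares).** *For all $M\ge2$, $H\ge1$, $\eta>0$ and $\varepsilon\in(0,1)$,*
$$R^*\le\min\big\{M-1,\ 2+e^{4\eta}\log(H/\varepsilon)\big\}.$$
*There is an $\varepsilon_0(\alpha,\delta)>0$ such that, for $\eta\in(0,1]$ and $\varepsilon\le\varepsilon_0$,*
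$$R^*\asymp\min\Big\{M,\ 1+\frac{\log(H/\varepsilon)}{\log(e/\eta)}\Big\},$$
*with constants depending only on $\alpha$ and $\delta$.*

A clone may therefore be wrong by a constant factor at every step, and by an exponential factor over the episode. Logarithmically many true draws per step still repair it. This theorem counts spares only. The number of episodes used by its construction is exponential in $H$.

## 6 Conclusion

A few unexecuted proposals, recorded with each decision, replace the need to rerun the behavior sampler at logged states. They make coverage independent of the clone's quality, and Theorems 5 and 6 determine what remains to be paid in tightness.

The results concern policies whose deployed candidates come from the behavior policy. They do not cover deploying the clone itself, and they give tolerance bounds rather than exact target trajectories. The joint finite-sample rate when $H$ and $R$ also grow remains open.

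## A Proofs

Let $\mathcal F$ be generated by one episode's contexts, executed actions, error and forecasts. Given $\mathcal F$, the bits $I_{t,l}$ are independent with means $U_t$. The bits $I_l$ are therefore conditionally independent with mean $V$. Write $T_k=\sum_{j\le k}d_j$.

### A.1 Why the trajectory weights are certified

**Idea.** The sign of the Taylor remainder is known without knowing the rank.

We have $T_m(c,x)=x^m$. For $k<m$ and $x\ne c$, Taylor's theorem gives a $\xi$ strictly between $c$ and $x$ such that
$$x^m-T_k(c,x)=\binom m{k+1}\xi^{m-k-1}(x-c)^{k+1}. \tag{7}$$
We use three consequences for $c,x\in[0,1]$.

- For odd $k$, $T_k\le x^m$. The inequality is strict if $k<m$ and $x\neq c$.
- For even $k$, $T_k\ge0$. If $x\ge c$, every term is nonnegative. If $x<c$, then $T_k\ge x^m$.
- For odd $k$ and $c,x>0$, the inequality $|x-c|\le\max(c,x)\,|\log(x/c)|$ gives
$$x^m-T_k(c,x)\le\max(c,x)^m\,\frac{|m\log(x/c)|^{k+1}}{(k+1)!}. \tag{8}$$

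**Proof of Theorem 1.** We have $\mathbb E[W_k\mid\mathcal F]=M^HT_k(\widetilde V,V)\le\Lambda$. By (1), the difference between the two sides of (3) is
$$\mathbb E\big[(\Lambda-\mathbb E[W_k\mid\mathcal F])\mathbf 1\{E\in\mathcal B\}\big].$$
This is nonnegative and is largest at $\mathcal B=\mathbb R$, where it equals $1-\mathbb EW_k$. Strictness in (7) gives the equality case. Finally, $|W_k|\le M^H\sum_{j\le k}\binom mj\le M^{H+k}$. ∎

### A.2 Why Algorithm 1 covers

**Idea.** An invalid output requires overestimating the probability of one fixed event.

We use Maurer & Pontil (2009, Theorem 4). Take $n$ i.i.d. variables in an interval of length $2B$, with sample variance $\widehat v$. With probability at least $1-\delta$, their average exceeds its expectation by at most
$$\sqrt{2\widehat v\log(2/\delta)/n}+\frac{14B\log(2/\delta)}{3(n-1)}.$$

**Proof of Theorem 2.** Let $q^*=\inf\{x:F(x)\ge1-\alpha\}$. Coverage fails exactly when $q<q^*$. Since $\widehat F$ is a step function, this event implies
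$$\widehat F(q^*-)>1-\alpha+\widehat b\ge P_\pi(E<q^*)+\widehat b\ge\mathbb E\widehat F(q^*-)+\widehat b .$$
The summands of $\widehat F(q^*-)$ lie in $[-B,B]$ and have sample variance at most $\sum_iL_i^2/(n-1)$. The event therefore has probability at most $\delta$.

For the excess, put $D=\sup_x|\widehat F(x)-\mathbb E\widehat F(x)|$. If $x<q$, some $y\ge x$ has $\widehat F(y)\le1-\alpha+\widehat b$. Then
$$F(x)\le F(y)\le1-\alpha+\widehat b+D+\Delta .$$
Hence $\operatorname{ex}(q)\le\widehat b+D+\Delta$.

Symmetrize the term involving $W$ and sort the episodes by error. The supremum is then bounded by the maximum of partial sums with independent signs. Doob's $L^2$ inequality bounds this term's contribution to $\mathbb ED$ by $4\sqrt{\mathbb EW^2/n}$. The term involving $K$ contributes at most $\sqrt{\mathbb EK^2/n}$. Jensen's inequality bounds $\mathbb E\widehat b$ and completes the proof. ∎

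### A.3 Why stepwise errors do not compound

**Idea.** Replace the true weights one step at a time. The remaining true weights integrate to a probability, so they cannot amplify an earlier error.

We first record what accuracy implies for ranks. Put $\lambda=e^{2\eta}$. On an $\eta$-accurate instance, the odds $1/\widetilde U_t-1$ and $1/U_t-1$ are within a factor $\lambda$ of each other. Since $1+\lambda z\le(1+z)^\lambda$ for $z\ge0$,
$$U_t^{\lambda}\le\widetilde U_t\le U_t^{1/\lambda}. \tag{9}$$

**Proof of Theorem 3.** Both $|w_t|$ and $M|\widehat d_k|$ are at most $M^{k+1}$, which gives the bound on $L$.

Let $u_t=MT_k(c_t,U_t)$ and $v_t=Md_k(c_t,U_t)$. Because $k$ is even, Section A.1 gives
$$u_t\ge0,\qquad v_t\ge0,\qquad u_t-v_t=MT_{k-1}(c_t,U_t)\le\ell_t .$$
Write $u_{<t}$, $\ell_{<t}$ and $\ell_{>t}$ for products over the indicated steps. Conditional independence across steps gives $\mathbb E[W\mid\mathcal F]=\prod_tu_t$ and $\mathbb E[K\mid\mathcal F]=\sum_tu_{<t}v_t$.

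Let $Q_t=\mathbb E[\ell_{>t}\mathbf 1\{E\in\mathcal B\}\mid Z_t,A_t]$, which lies in $[0,1]$. Telescoping $\prod_t\ell_t-\prod_tu_t$ yields
$$P_\pi(E\in\mathcal B)-\mathbb E[W\mathbf 1\{E\in\mathcal B\}-K]=\sum_t\mathbb E\big[u_{<t}\{(\ell_t-u_t)Q_t+v_t\}\big]. \tag{10}$$
Each expression in braces is at least $v_t(1-Q_t)\ge0$. Thus $(W,K)$ is a certificate.

Under the hypothesis of either (a) or (b), we have $c_t\le U_t$. Let $N_t$ be conditionally $\operatorname{Binomial}(m,1-c_t/U_t)$. Directly from the definitions,
$$u_t=\ell_t\Pr(N_t\le k\mid\mathcal F),\qquad v_t=\ell_t\Pr(N_t=k\mid\mathcal F).$$
In particular $u_t\le\ell_t$, so (10) gives
$$\Delta\le\sum_t\mathbb E\big[\ell_{<t}\,\ell_t\Pr(N_t\ge k\mid\mathcal F)\big].$$
Since $\mathbb E\ell_{<t}=1$, it suffices to bound $\mathbb E[\ell_t\Pr(N_t\ge k\mid\mathcal F)\mid Z_t]$.

In case (a), (9) gives $c_t/U_t\ge U_t^{b}$ with $b=e^{4\eta}-1$. The quantity is therefore at most
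$$\int_0^1Mu^m\Pr\big(\operatorname{Binomial}(m,1-u^b)\ge k\big)\,du .$$
Under the density $Mu^m$, the variable $-\log u$ is exponential with rate $M$. The integral is thus the probability that at least $k$ of $m$ independent rate-$b$ exponential clocks ring before an independent rate-$M$ clock. It equals
$$\prod_{j=0}^{k-1}\frac{(m-j)b}{(m-j)b+M}\le\Big(\frac b{b+1}\Big)^k=(1-e^{-4\eta})^k .$$

In case (b), $U_t-c_t\le2\tau$. A union bound over sets of $k$ trials bounds the quantity by
$$\int_0^1M\binom mk(2\tau)^ku^{m-k}\,du=\binom Mk(2\tau)^k. \qquad∎$$

### A.4 The upper bounds of Section 5

**Idea.** Insert the gap and second moment of each certificate into Theorem 2.

**Proof of Theorem 4(a).** On a fully observed instance, $V$ is the regression function of $I_1$ on $(S_t,A_t)_{t\le H}$, with marks included. Stone (1977) gives a regression estimator that is $L^2$-consistent for every joint law of a Euclidean covariate and a bounded response. Fit it on half of the episodes, clip it to $[0,1]$, and use it as $\widetilde V$.

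Run Algorithm 1 with $W_1$ on the other half, returning $\infty$ if $n<4$. Conditional on the first half, Theorems 1 and 2 give validity. Together with (7), they also give
$$\mathbb E\operatorname{ex}(q)\le\tfrac12M^{H+2}\,\mathbb E(\widetilde V-V)^2+O(M^{H+1}/\sqrt n)\longrightarrow0. \qquad∎$$

**Upper bound in Theorem 5.** A union bound gives validity. The excess of the smallest correction is at most that of each individual correction, so fix an odd $k\le R$. Constants $C$ below depend only on $H$ and $R$.

Put $y=-m\log V$, $V_+=\max(V,\widetilde V)$ and $V_-=\min(V,\widetilde V)$. For $\eta\le1$, (9) implies
$$V_+^m\le e^{-y/8},\qquad m(1-V_-)\le8y,\qquad |m\log(\widetilde V/V)|\le7\eta y .$$
The ranks are independent and uniform. Hence, for $0\le j\le R+1$,
$$\mathbb E\big[M^He^{-y/8}y^j\big]\le C\,\mathbb E\big[M^He^{-y/16}\big]=C\Big(\frac{M}{1+m/16}\Big)^H\le C\,16^H. \tag{11}$$
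Equations (8) and (11) give $\Delta\le C\eta^{k+1}$.

Next,
$$\mathbb E\big[|I_l-\widetilde V|\ \big|\ \mathcal F\big]=V(1-\widetilde V)+\widetilde V(1-V)\le2V_+(1-V_-).$$
It follows that
$$\mathbb E|W_k|\le\mathbb E\Big[M^HV_+^m\sum_{j\le k}\frac{(2m(1-V_-))^j}{j!}\Big]\le C,$$
again by (11). Therefore $\mathbb EW_k^2\le M^{H+k}\,\mathbb E|W_k|\le CM^{H+k}$.

With $z_k=\sqrt{M^{H+k}/n}$, Theorem 2 bounds the expected excess by a constant times $\eta^{k+1}+z_k+z_k^2$. The excess never exceeds one, so the last term can be dropped. ∎

**Upper bounds in Theorem 6.** With $R=M-1$, the completion weight $M^H\prod_{l\le m}I_l$ has gap zero. Theorem 2 then gives $R^*\le M-1$.

Now let $k$ be the smallest even integer that is at least $\log(H/\varepsilon)/a(\eta)$, where $a(\eta)=-\log(1-e^{-4\eta})$. If $k\le m$, Theorems 2 and 3(a) give limiting excess at most $\varepsilon$ with $k$ spares. If $k>m$, then $R^*\le k$ already. In both cases,
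$$R^*\le2+\log(H/\varepsilon)/a(\eta).$$
We always have $a(\eta)\ge e^{-4\eta}$. On $(0,1]$, the ratio $a(\eta)/\log(e/\eta)$ is continuous and positive, and it tends to one at zero. It is therefore bounded below. This proves both upper bounds. ∎

### A.5 Why no valid rule can do better

**Idea.** An accurate clone can produce the same logs as a clone that is badly wrong on a few contexts. A valid rule must protect against the second possibility.

**Step 1: compare two instances.** Suppose instances 0 and 1 share a clone and score, and their $n$-episode logs are within total variation $\kappa$. Write $F_0,F_1$ for their target error distributions. If $F_1(x)<1-\alpha$, validity on instance 1 gives
$$\Pr\nolimits_0(q>x)\ge1-\delta-\kappa . \tag{12}$$
If also instance 0 is $\eta$-accurate and $F_0(x)>1-\alpha+b$, then
$$\varepsilon_n^*\ge b(1-\delta-\kappa). \tag{13}$$

**Step 2: remove the hidden context.** In every construction below, the only hidden input to behavior is a vector of types drawn from a prior at the start of the episode. Add to every state an episode identifier that is uniform on $[0,1]$ and ignored by the clone. Split $[0,1]$ into $J$ equal cells, and assign each cell an independent type vector from the prior.

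Each assignment defines a fully observed instance, which is $\eta$-accurate if the original was. Averaged over assignments, the log is within total variation $n^2/J$ of the log with hidden types and independent identifiers. The value $F(x)$ is an average of $J$ independent bounded variables, so it converges in probability to its hidden-type value.

The conditions on $F_0(x)$ and $F_1(x)$ are strict. Letting $J\to\infty$ therefore proves (12) and (13) when validity and excess refer only to fully observed instances.

**Proof of Theorem 4(b).** Only the first step matters, and its score is the action itself. In instance 0, the action $A_1$ and the error $E$ are independent uniforms on $[0,1]$, and the clone is exact.

In instance 1, draw a type $\theta$ uniformly on $[0,1]$. Behavior is uniform on $[\theta,\theta+\zeta]$, and $E=(A_1-\theta)/\zeta$. Then $E$ is uniform, and given $E$ the action is uniform on $[\zeta E,1+\zeta E]$. Thus $\kappa\le n\zeta$.

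On $[0,1]$ we have $F_0(x)=x$ and $F_1(x)=x^M$. Apply (12), let $\zeta\downarrow0$, and then let $x\uparrow(1-\alpha)^{1/M}$. ∎

**Step 3: match moments.** The remaining bounds use actions in $\{0,1\}$, scored by their value. Fix an integer $2\le r\le M$ and put $p=r/(4M)$. Under type $\theta\in[-1,1]$, behavior proposes action 1 with probability $p(1+\theta)$. The clone proposes it with probability $p$.

For $\eta\le1$, every type with $|\theta|\le\eta/2$ is $\eta$-accurate. The target executes action 0 with probability
$$\phi(\theta)=\big(1-p(1+\theta)\big)^M .$$

**Lemma 7.** *Let $s$ be the largest even integer below $r$. Let $\eta\le1$ and $0<h\le\frac18(\eta/2e)^s$, with $0^0=1$. There are priors $\nu_0$ on $[-\eta/2,\eta/2]$ and $\nu_1$ on $[-1,1]$ such that*
$$\gamma:=\int\phi\,d\nu_1-\int\phi\,d\nu_0\ge8^{-r}h .$$
*Let $P_i$ be the joint law of one action and its $R$ spares under $\nu_i$. If $r=R+2$, then $P_0=P_1$. If $r\le R+1$, then $\chi^2(P_1\|P_0)\le C_Rh^2M^{-r}$, where $C_R$ depends only on $R$.*

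*Proof.* Take $s+1$ equally spaced inner nodes spanning $[-\eta/2,\eta/2]$, or the single node 0 if $s=0$. Add the outer node $-1$. If $r$ is even, also add $+1$. There are $r+1$ nodes in total.

Let the signed measure $\sigma$ put mass $(-1)^r/\prod_{x'\ne x}(x-x')$ at each node $x$. By the mean value theorem for divided differences, every smooth $f$ satisfies
$$\int f\,d\sigma=(-1)^rf^{(r)}(\xi)/r!\quad\text{for some }\xi\in[-1,1]. \tag{14}$$
In particular, $\sigma$ has total mass zero.

Each outer node has positive mass, so the negative part $\sigma^-$ lives on the inner nodes. These are at distance at least $1/2$ from the outer nodes. Hence the mass of $\sigma^-$ satisfies
$$|\sigma^-|\le4\Big(\frac s\eta\Big)^s\sum_{i=0}^s\frac1{i!(s-i)!}\le4\Big(\frac{2e}\eta\Big)^s,$$
where both bounds are read as 4 when $s=0$. Define
$$\nu_0=h\sigma^-+(1-h|\sigma^-|)\,\mathrm{Dirac}_0,\qquad \nu_1=\nu_0+h\sigma .$$
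Both are probability measures, and $\nu_0(\{0\})\ge1/2$.

We have $\binom Mr\ge(M/r)^r$, and $1-z\ge4^{-z}$ on $[0,1/2]$. So (14) gives
$$\int\phi\,d\sigma\ge\binom Mrp^r(1-2p)^M\ge4^{-r}2^{-r}.$$
This proves the bound on $\gamma$.

Let $P_*$ be the law of $R+1$ independent $\operatorname{Bernoulli}(p)$ bits $a_0,\dots,a_R$. Type $\theta$ has density $\prod_l(1+\theta\psi(a_l))$ relative to $P_*$, where $\psi(a)=(a-p)/(1-p)$. Under $P_*$, the function $\psi$ has mean zero and variance $v=p/(1-p)\le r/(3M)$. Orthogonality and $P_0\ge P_*/2$ give
$$\chi^2(P_1\|P_0)\le2h^2\sum_{j=0}^{R+1}\binom{R+1}jv^j\Big(\int\theta^j\,d\sigma\Big)^2 .$$
By (14), the integral vanishes for $j<r$ and has magnitude at most $\binom jr$ otherwise. Both remaining claims follow. ∎

**Step 4: turn a probability difference into excess coverage.** Let $\mathcal A$ be an event determined by the executed actions. Suppose its target probabilities in the two instances are $\beta_0<\beta_1$. Draw the error uniformly on $[0,1]$, and on $\mathcal A$ add one to it with probability $\alpha/2$.

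Then $F_i(x)=x(1-\alpha\beta_i/2)$ on $[0,1]$. Let $x$ increase to $(1-\alpha)/(1-\alpha\beta_1/2)$, which is below one. Equation (13) gives
$$\varepsilon_n^*\ge\tfrac12\alpha(1-\alpha)(\beta_1-\beta_0)(1-\delta-\kappa). \tag{15}$$

**Lower bound in Theorem 5.** Recall that $z_k=\sqrt{M^{H+k}/n}$, and put
$$\rho=\min\Big\{1,\ \min_{k\le R,\ k\text{ odd}}\max(\eta^{k+1},z_k)\Big\}>0 .$$
This is at least half the rate in (6). Choose $r$ as follows.

- If some odd $k\le R$ has $z_k\ge\rho$, take the smallest such $k$ and set $r=k+1$. Then $s=k-1$ and $\eta^s\ge\rho$. This is immediate for $k=1$, and otherwise follows from $z_{k-2}<\rho$.
- If there is no such $k$, set $r=R+2$. Then $s-1$ is the largest odd integer at most $R$, and again $\eta^s\ge\rho$.

In either case Lemma 7 applies with $h=c\rho$, for a sufficiently small $c$ depending on $R$.

In each of the first $H-1$ steps, let behavior and clone propose action 1 with probability $1/M$. Say that the *gate is open* if all these executed actions equal 1, and record this in the state. The gate has behavior probability $M^{1-H}$ and target probability at least $2^{1-H}$. At the last step, instance $i$ uses a type from $\nu_i$ if the gate is open and type 0 otherwise.

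Define the error by Step 4, with $\mathcal A$ the event that the gate is open and the last action is 0. Then $\beta_1-\beta_0\ge2^{1-H}8^{-r}c\rho$.

If $r=R+2$, the two logs have the same law. Otherwise their Kullback–Leibler divergence is at most
$$nM^{1-H}\,C_Rh^2M^{-k-1}=C_Rc^2\rho^2/z_k^2\le C_Rc^2 .$$
For small $c$, Pinsker's inequality gives $\kappa\le1/4$. Since $\delta\le1/2$, (15) proves the bound. ∎

**Lower bound in Theorem 6.** Suppose $R$ spares achieve limiting excess at most $\varepsilon\le\varepsilon_0$. If $R\ge M-1$, then $R\ge M/2$ and we are done. So assume $R\le M-2$.

By Theorem 4(b), zero spares leave expected excess at least $(1-\delta)\big(\sqrt{1-\alpha}-(1-\alpha)\big)$. Taking $\varepsilon_0$ below this value forces $R\ge1$.

Apply Lemma 7 with $r=R+2$ and the largest permitted $h$. Then $P_0=P_1$. Since $s\le R+1$,
$$\gamma\ge\frac1{64}\Big(\frac{\eta}{16e}\Big)^{R+1}. \tag{16}$$
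We use these priors in two ways. In both, the logs have identical laws for every $n$.

First, use them at one step, make the other steps irrelevant, and let $\mathcal A$ be the event that action 0 is executed at that step. Equation (15) gives
$$\gamma\le\frac{4\varepsilon}{\alpha(1-\alpha)}.$$

Second, draw an independent type at every step, and let $E$ count the executed zeros. Under the target, $E$ is $\operatorname{Binomial}(H,\beta_i)$ with $\beta_1-\beta_0=\gamma$. At $x=H(\beta_0+\beta_1)/2$, Chebyshev's inequality gives
$$F_1(x)\le\frac1{H\gamma^2},\qquad 1-F_0(x)\le\frac1{H\gamma^2}.$$
If $H\gamma^2>2/(\alpha(1-\alpha))$, then (13) gives $\varepsilon_n^*\ge\alpha/4$ for every $n$. Taking $\varepsilon_0<\alpha/4$ excludes this, so
$$\gamma^2\le\frac{2}{\alpha(1-\alpha)H}.$$

Multiplying the two upper bounds gives $\gamma^3\le C_\alpha\varepsilon/H$. Combined with (16), this yields
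$$\log(H/\varepsilon)\le3(R+1)\log(16e/\eta)+C'_\alpha\le C''_\alpha\,R\log(e/\eta),$$
where the last step uses $R\ge1$ and $\eta\le1$. Together with $R\ge1$, this is the claimed lower bound. ∎
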